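# Order-optimal dwell-times for event-triggered Luenberger observers with bounded outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the largest dwell-time that a deterministic causal triggering rule can guarantee when unprocessed output samples are held at the input of a given Luenberger observer. Petri et al. guarantee a dwell-time of order $\delta/M$, where $\delta$ is the ultimate estimation error and $M$ bounds the output derivative. We show that no derivative bound is needed if the output is bounded by a known constant $Y$. For small $\epsilon=\delta/Y$, the best dwell-time is then of order $\epsilon^2$ with one output and $\epsilon^3$ with two or more. If bursts of $N$ transmissions are allowed, the exponents become $1+1/N$ and $2+1/N$. For a strict dwell-time, we also find the optimal order for every finite $M$. These orders are attained without a copy of the observer. The converse bounds assume a right-invertible plant and an observer gain of full column rank, and they hold even for sensors that know the plant and observer states.

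## I. Introduction

A sensor that feeds a remote observer through a network has to keep the estimate accurate while leaving time between its packets. Event-triggered designs therefore come with two guarantees: a bound on the estimation error, and a minimum inter-event time, or dwell-time.

Petri, Postoyan, Astolfi, Nešić and Heemels [1] obtain both for a Luenberger observer driven by held output samples. Their sensor runs a scalar filter of the squared sampling error, in the spirit of [2]. If $|\dot y|\le M$, they guarantee an ultimate error $\delta$ with a dwell-time of order $\delta/M$. The approach is extended to nonlinear plants and several sensor nodes in [3]. Other works enforce a dwell-time with a timer, using a model-based hold and an observer copy [4], or secure it in control loops with bounded noise at the price of practical stability [5]. Losses of event separation are studied in [6]. The cost of sending only current values is studied in [7], for pointwise tracking against an offline schedule. To our knowledge, the best dwell-time for the architecture of [1] has not been determined.

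In this paper, we determine its order for outputs with $|y|\le Y$, over all deterministic causal rules. Let $\epsilon=\delta/Y$ be small and let $\mu=M/Y$. For a right-invertible plant and a gain of full column rank, the answer is as follows, up to constants that depend on the observer.

| Output speed | Guarantee of [1] | Optimum, one output | Optimum, two or more |
|---|---|---|---|
| $\mu\le1$ | $\epsilon/\mu$ | $\epsilon/\mu$ | $\epsilon/\mu$ |
| $1\le\mu\le\epsilon^{-1/2}$ | $\epsilon/\mu$ | $\epsilon/\sqrt\mu$ | $\epsilon/\sqrt\mu$ |
| $\epsilon^{-1/2}\le\mu\le\epsilon^{-2}$ | $\epsilon/\mu$ | $\epsilon/\sqrt\mu$ | $(\epsilon/\mu)^{5/6}$ |
| $\epsilon^{-2}\le\mu\le\epsilon^{-3}$ | $\epsilon/\mu$ | $\epsilon^2$ | $\epsilon^{3/2}/\sqrt\mu$ |
| $\epsilon^{-3}\le\mu\le\infty$ | $\epsilon/\mu$ | $\epsilon^2$ | $\epsilon^3$ |

The guarantee of [1] is thus order-optimal for slow outputs and can be improved by an unbounded factor for fast ones. A positive dwell-time survives at $M=\infty$, where every rule that sees only the magnitude of the sampling error fails. For $M=\infty$, we also determine the optimal average dwell-time, uniformly in the permitted burst size.

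Several ingredients have precedents. Integrated sampling errors are used for triggering in [8], and our transmission counter is a token bucket, as in [9]. Testing the inner product of the current and accumulated errors goes back to Blackwell [10]. Our worst-case vector outputs push sideways to the accumulated error, as in balancing games [11], [12].

Sections II and III set up the problem, and Section IV introduces the triggering rule. Section V proves the matching bounds, and Section VI lists what remains open.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\operatorname{sat}$ for the projection of $\mathbb R$ onto $[-1,1]$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on the matrices $A,C,L$ below.

Our systems are hybrid [13], with one jump per transmission. Transmissions occur at distinct times, so we index signals by $t$ and take them right-continuous. A superscript $+$ denotes the value after a jump.

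Transmissions have *average dwell-time* $\tau>0$ with *chatter bound* $N\in\mathbb Z_{>0}$ [14] if

$$\#\{\text{transmissions in }[s,t]\}\le N+\frac{t-s}{\tau}\qquad\text{for all }s\le t.\tag{1}$$

For $N=1$, this is the dwell-time property of [1, Theorem 2].

## III. Problem statement

As in [1], the plant and the observer are

$$\dot x=Ax+Bu,\quad y=Cx\in\mathbb R^{n_y},\qquad \dot{\hat x}=A\hat x+Bu+L(\bar y-C\hat x),$$

where $u$ is measurable and locally bounded, $L\ne0$, and $F:=A-LC$ is Hurwitz. The held output $\bar y$ starts at $y(0)$, is constant between transmissions, and is set to $y$ at each transmission. With $e:=\bar y-y$ and $\xi:=x-\hat x$,

$$\dot\xi=F\xi-Le.$$

For $Y>0$ and $M\in(0,\infty]$, let $\mathcal S(Y,M)$ be the set of plant solutions with $|y|\le Y$ and $|\dot y|\le M$ almost everywhere. Only the output is constrained.

A *rule* is any deterministic map for which the transmissions in $[0,t]$ are determined by $x(0)$, $\hat x(0)$ and $u|_{[0,t]}$. We define $\tau_N^*(\delta,Y,M)$ as the supremum of those $\tau$ for which some rule ensures both (1) and $\limsup_{t\to\infty}|\xi(t)|\le\delta$, for all solutions in $\mathcal S(Y,M)$ and all $\hat x(0)$.

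The following assumption is needed only for the impossibility results.

**Assumption 1.** *The rational matrix $C(\lambda I-A)^{-1}B$ has full row rank, and $L$ has full column rank.* □

With one output, this only requires a nonzero transfer function, so it covers the battery model of [1]. In general, the plant has a right inverse that is the sum of a polynomial and a strictly proper matrix. Hence every smooth signal vanishing near $t=0$ is an output from $x(0)=0$, for an input that depends causally on that signal.

We measure the effect of sampling through the filter

$$\dot w=-w+e,\qquad w(0)=0.\tag{2}$$

**Lemma 1.** *There is $g>0$ such that $|\xi(t)|\le|\exp(Ft)\xi(0)|+g\sup_{[0,t]}|w|$. If $L$ has full column rank, there is $g'>0$ such that $\limsup|w|\le g'\limsup|\xi|$. Both constants depend only on $F$ and $L$.* □

**Proof:** The signal $\zeta:=\xi+Lw$ satisfies

$$\dot\zeta=F\zeta-(F+I)Lw=-\zeta+(F+I)\xi.$$

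The first expression gives the claim with $g=\|L\|+\int_0^\infty\|\exp(Ft)(F+I)L\|\,dt$. The second gives $\limsup|Lw|\le(1+\|F+I\|)\limsup|\xi|$. ∎

**Remark 1.** The problem concerns unprocessed samples, as in [1]. A sensor allowed to send the mean of $y$ over the previous period $\tau$ would have $|\int_0^te|\le2Y\tau$, so a period of order $\epsilon$ would suffice. Our results measure what the choice of transmission times alone can achieve. □

## IV. Triggering rule and hybrid model

### A. The error magnitude is not enough

Call a rule *magnitude-based* if its decision at time $t$ depends only on $t$, the earlier transmission times, and $|e|$ on $[0,t)$. This class contains the rule of [1], with or without an added timer, and every time-triggered schedule.

**Proposition 1.** *Under Assumption 1, suppose a magnitude-based rule satisfies (1) on $\mathcal S(Y,\infty)$ for some $\tau$ and $N$. Then some solution in $\mathcal S(Y,\infty)$ has $\limsup|\xi|\ge Y/(4g')$.* □

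**Proof:** We use one output coordinate, start from zero, and divide time into steps of length $\tau/32$. Fix a smooth pulse with values in $[0,Y/2]$ and mean $3Y/8$ over a step, vanishing near both ends.

If a step starts with $e=0$, add this pulse to $y$ with a sign to be chosen. Whether a transmission occurs in the step does not depend on the sign. If none occurs, choose the sign that makes $e\ge0$. Otherwise, direct the pulse toward the origin.

If a step starts with $e\neq0$, move $y$ monotonically to the value held at the start of the step, along a smooth path that is constant near both ends.

By induction, $y,\bar y\in[-Y/2,Y/2]$ at the ends of steps, and $|y|,|e|\le Y$ throughout. Every step other than a transmission-free pulse either contains a transmission or follows a step that does. By (1), such steps have upper density at most $1/16$. The lower time average of $e$ is therefore at least $\frac{15}{16}\cdot\frac{3Y}8-\frac Y{16}>\frac Y4$. By (2), the same holds for $w$, and Lemma 1 concludes. ∎

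### B. Dynamic triggering rule

Our sensor transmits when $e$ pushes $w$ outward. Each such transmission moves $\bar y$ against $w$, and the bound $|\bar y|\le Y$ limits the room for these moves. The threshold rises as the transmission allowance is used up.

For $q\ge2$, define the threshold profile $\phi$ by

$$\phi=1\ \text{ on }[0,1),\qquad q\,\phi(\eta)=\int_{\eta-1}^{\eta}\phi\quad\text{for }\eta\ge1.\tag{3}$$

**Lemma 2.** *The function $\phi$ is positive, nonincreasing, and continuous on $[1,\infty)$, with $\phi(1)=1/q$ and $\phi(\eta)\le q^{-\lfloor\eta\rfloor}$. If $q\ge8$, $N\in\mathbb Z_{>0}$ and $\ell:=\min\{N,\ln q\}$, then*

$$\phi(N)\le\Big(\frac6{q\ell}\Big)^N,\qquad q\,\phi(N+1)\ge\Big(\frac1{72q\ell}\Big)^N.\tag{4}$$

□

**Proof:** Let $\Sigma_n$ be the partial sums of independent uniform variables on $[0,1]$, and let $J(\eta):=\min\{n\ge0:\Sigma_n>\eta-1\}$. Conditioning on the first variable shows that $\mathbb E\,q^{-J(\eta)}$ solves the Volterra equation (3). Since $J$ is nondecreasing and $J(\eta)\ge\lfloor\eta\rfloor$, the first assertions follow.

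The variables $\Sigma_n$ and $n-\Sigma_n$ have the same law, and $\mathbb E\exp(-\ell\Sigma_n)\le\ell^{-n}$. Markov's inequality then gives

$$\phi(N)\le\sum_{j\ge0}q^{-N-j}\,\mathbb P(\Sigma_{N+j}<j+1)\le\frac{\exp\ell}{(q\ell)^N}\sum_{j\ge0}\Big(\frac{\exp\ell}{q\ell}\Big)^j.$$

The ratio of the series is at most $\exp(1)/8$ if $N=1$, and at most $1/\ell\le1/2$ otherwise. As $2\exp\ell\le6^N$, the first bound follows.

For the second bound, take $j=\lfloor N/\ln q\rfloor$ and $n=N+1+j\le3N$, so that $(j+1)/n\ge1/(3\ell)$. Requiring every variable to be below $(j+1)/n$ gives

$$q\,\phi(N+1)\ge q^{1-n}\,\mathbb P(\Sigma_n<j+1)\ge\frac{(3q\ell)^{-N-j}}{3\ell}.$$

Finally, $3\ell\le3^N$ and $(3q\ell)^j\le q^{2j}\le8^N$. ∎

Given design parameters $\rho,\tau>0$ and $q\ge2$, set

$$h:=q\tau,\qquad H:=\min\{2Y,M\tau\},$$

$$\omega:=w+h\bar y+\tfrac h2e,\qquad \Theta(\eta):=2\rho H\phi(\eta)+\tfrac{\rho^2}{16}.$$

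The sensor runs (2) and a counter $\eta\in[0,N]$ with $\eta(0)=N$. Its hybrid model is

$$\begin{aligned}&\text{flow:}&&\dot w=-w+e,\quad\dot{\bar y}=0,\quad\dot\eta=\tau^{-1}\mathbf 1_{\{\eta<N\}},\\&\text{jump:}&&w^+=w,\quad\bar y^+=y,\quad\eta^+=\eta-1,\end{aligned}\tag{5}$$

and it jumps as soon as

$$\eta\ge1\quad\text{and}\quad\omega^\top e\ge\Theta(\eta).\tag{6}$$

For $N=1$, this is a timer combined with a constant threshold on $\omega^\top e$.

## V. Main result

The results are expressed through the time scale

$$h^*(\rho):=\begin{cases}\rho/Y,&n_y=1,\\[2pt] \min\big\{\rho/Y,\ \max\{(\rho/Y)^2,(\rho/M)^{2/3}\}\big\},&n_y\ge2,\end{cases}$$

with the convention $1/\infty=0$.

### A. Stability

**Theorem 1.** *Let $0<\rho\le Y$, $M\in(0,\infty]$ and $N\in\mathbb Z_{>0}$. Select $q\ge2$ and $\tau>0$ such that*

$$q\tau\le h^*(\rho)/100,\qquad H\phi(N)\le\rho/32.\tag{7}$$

*Then, for every plant solution in $\mathcal S(Y,M)$, system (5)–(6) is defined for all $t\ge0$, satisfies (1), and keeps $|w|<\rho$. In particular, $|\xi(t)|\le|\exp(Ft)\xi(0)|+g\rho$.* □

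**Proof:** Condition (6) is closed and fails when $e=0$, so the transmission times are well defined and distinct. The counter stays in $[0,N]$ and grows at rate at most $1/\tau$. This gives (1) and excludes Zeno behavior.

Suppose that $|w|$ first reaches $\rho$ at time $t^*$, and work on $[0,t^*]$. Since $hY\le\rho/100$, we have $|\omega-w|\le\rho/50$. If $\eta<1$, a transmission occurred less than $\tau$ ago, so $|e|\le H$ and $\omega^\top e\le2\rho H$. Thus $\omega^\top e\le\Theta(\eta)$ during all flows.

Let $W:=2\rho H\tau\int_\eta^N\phi$. Since $\int_0^\infty\phi\le2$ and $\tau\le h/2$, we have $0\le W\le4\rho hY\le\rho^2/25$. By (3) and (7),

$$\dot W+\Theta\le\rho^2/8\ \text{ on flows},\qquad W^+-W=h(\Theta-\rho^2/16)\ \text{ at jumps}.\tag{8}$$

*Case $n_y=1$.* By symmetry, take $w(t^*)=\rho$. Let $s$ be the last earlier time at which $w=\rho/2$. On $[s,t^*]$ we have $\omega\in[\rho/3,2\rho]$. Hence $e\le3\Theta/\rho$ on flows and $e\ge\Theta/(2\rho)$ at jumps.

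By (8), the function $U:=w+3W/\rho+6h\bar y$ satisfies

$$\dot U\le-\rho/2+3\rho/8<0,\qquad U^+-U\le3h\Theta/\rho-6he\le0.$$

The inequality $U(t^*)\le U(s)$ then gives $\rho/2\le3\rho/25+12hY\le6\rho/25$, a contradiction.

*Case $n_y\ge2$.* Set $b=0$ if $h\le(\rho/Y)^2/100$. Otherwise set $b=1$, in which case $h\le(\rho/M)^{2/3}/100$. Terms multiplied by $b$ are omitted when $b=0$. Let

$$z:=w+h\bar y,\qquad U:=\tfrac12|z|^2+W+bh^2|e|^2.$$

At a jump, $z^+=z-he$. Using $z^\top e=\omega^\top e-h|e|^2/2$ together with (6) and (8),

$$U^+-U\le(1-b)h^2|e|^2-h\rho^2/16\le0.$$

On flows,

$$\dot U\le-z^\top w+\frac{\rho^2}8-\frac h2|e|^2+2bh^2M|e|\le-z^\top w+\frac{\rho^2}8+2bh^3M^2.$$

Here $2bh^3M^2\le2\cdot10^{-6}\rho^2$ and $-z^\top w\le-|z|^2+\rho^2/50$. Moreover, $U-\frac12|z|^2\le\rho^2/20$. It follows that $\dot U\le-2U+\rho^2/4$.

Since $U(0)\le\rho^2/8$, we obtain $U\le\rho^2/8$ throughout. Thus $|z|\le\rho/2$ and $|w(t^*)|\le\rho/2+hY<\rho$, again a contradiction. The bound on $\xi$ follows from Lemma 1. ∎

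For $M=\infty$, the proof uses only that the measured signal is continuous and bounded by $Y$. That signal may therefore contain non-differentiable noise. The estimate then stays within $g\rho$ of that of an identically initialized observer receiving the noisy signal continuously.

### B. Worst-case outputs

In this subsection, Assumption 1 holds and we fix an arbitrary rule that ensures (1) and $\limsup|\xi|\le\delta$ on $\mathcal S(Y,M)$. We set $\rho:=2g'\delta$ and assume $\rho\le10^{-5}Y$.

**Lemma 3.** *Let $M_1\in(0,M]$ be finite, and let $\mathcal Y$ be the set of $M_1$-Lipschitz signals with $y(0)=0$ and $|y|\le Y$. There exist a causal rule on $\mathcal Y$ satisfying (1), a signal $y^0\in\mathcal Y$ and a time $s$ such that:*

*(i) a transmission occurs at $s$, and $y^0(s)=(y_*,0,\dots,0)$ with $|y_*|\le3\rho$;*

*(ii) every $y\in\mathcal Y$ that agrees with $y^0$ on $[0,s]$ has $|w(t)|\le\rho$ for all $t\ge s$.* □

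**Proof:** Extend $y\in\mathcal Y$ by zero to negative times, and convolve it with a smooth probability density supported in $(0,\kappa_0)$. The result is smooth, vanishes near $0$, obeys the same bounds, and is within $M_1\kappa_0$ of $y$. It is a plant output generated causally from $x(0)=\hat x(0)=0$.

Sample $y$ at the times that the given rule selects for this output. By Lemma 1, for small $\kappa_0$,

$$\limsup|w|\le g'\delta+2M_1\kappa_0<\rho\qquad\text{on }\mathcal Y.$$

Suppose no pair $(y^0,s)$ satisfies (ii). Then every finite history can be extended until $|w|>\rho$, and then by one more time unit. Repeating this produces a signal in $\mathcal Y$ with $\limsup|w|\ge\rho$, which is impossible. So some pair satisfies (ii), and so do all its extensions.

Extend this pair until $y=0$. Consider two further continuations: staying at $0$, and moving straight to $(3\rho,0,\dots,0)$ and staying there. If neither caused a transmission, the two limits of $w$ would be $3\rho$ apart, contrary to (ii). Stopping at such a transmission gives (i). ∎

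We now move the time origin to $s$. Let $t_j$ be the latest transmission time and $a:=t-t_j$ the *age* of the held sample. After each transmission, we prescribe $y$ as if no further transmission would occur, and we follow this prescription until one does. By causality and (1), this defines a single signal.

Our outputs are built from a Lipschitz scalar signal $S$ with $S(0)=0$. Write $D:=S(t_j)-S$. The *one-channel* output is $y_1=y_*+S$, for which $e_1=D$.

The *two-channel* output has parameters $r\ge2\rho$, $0<\beta\le r$ and $\kappa>0$. After each transmission, $y_2$ moves linearly in time $\kappa$ to $-r$ if $\bar y_2\ge0$, and to $r$ otherwise, and then stays there. The first coordinate is

$$y_1=y_*+S-\operatorname{sat}(w_2/\rho)\,y_2-\beta y_2^2/r^2.\tag{9}$$

All unused coordinates are zero. Since $|\dot w_2|\le3r$ wherever the saturation is inactive, the two-channel output satisfies

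$$|y|\le3\rho+|S|+3r,\qquad|\dot y|\le|\dot S|+3r^2/\rho+8r/\kappa.\tag{10}$$

The next lemma shows that the second channel penalizes old samples without using up the range of the first.

**Lemma 4.** *If the constructed output belongs to $\mathcal Y$, then for all $T\ge0$,*

$$\int_0^T(D+\Gamma)\,dt\le(3+2T)\rho.\tag{11}$$

*For one channel, $\Gamma=0$. For two channels, $\Gamma$ is a signal satisfying*

$$\Gamma\ge-\beta-ra\ \text{ always},\qquad\Gamma\ge\min\{\beta,\ r^2a/(2\rho)\}\ \text{ if }a\ge2\kappa.\tag{12}$$

□

**Proof:** Lemma 3 gives $|w|\le\rho$. For one channel, (11) follows from $D=\dot w_1+w_1$.

For two channels, the saturation has no effect. The function $P:=w_1+w_2^2/(2\rho)$ lies in $[-\rho,3\rho/2]$ and satisfies $\dot P\ge e_1+w_2e_2/\rho-2\rho$. By (9), $e_1+w_2e_2/\rho=D+\Gamma$, where

$$\Gamma:=\frac{\bar y_2\,(w_2-w_2(t_j))}{\rho}+\beta\,\frac{y_2^2-\bar y_2^2}{r^2}.$$

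Integration gives (11).

By construction $\bar y_2e_2\ge0$, so $\bar y_2\dot w_2\ge-r\rho$. This proves the first bound in (12). At ages beyond $\kappa$, we have $|y_2|=r$ and $|e_2|=|\bar y_2|+r$. Hence, for $a\ge2\kappa$,

$$\bar y_2(w_2-w_2(t_j))\ge|\bar y_2|\Big(\frac a2(|\bar y_2|+r)-\rho a\Big)\ge\frac{\bar y_2^2\,a}2.$$

Thus $\Gamma$ is at least the convex combination of $r^2a/(2\rho)$ and $\beta$ with weights $\bar y_2^2/r^2$ and $1-\bar y_2^2/r^2$. ∎

### C. Optimal dwell-time

Fix $\epsilon_0:=\min\{1,\ g,\ 10^{-5}/(2g')\}$. The formulas in the next two theorems change by a bounded factor, uniformly in $M$ and $N$, when $\delta$ is replaced by $\delta/g$ or $2g'\delta$. It therefore suffices to prove achievability in terms of $\rho=\delta/g$, and the converse in terms of $\rho=2g'\delta$.

**Theorem 2.** *Under Assumption 1, for all $0<\delta\le\epsilon_0Y$ and $M\in(0,\infty]$,*

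$$\tau_1^*(\delta,Y,M)\asymp\max\Big\{\frac\delta M,\ \sqrt{\frac{\delta\,h^*(\delta)}M},\ \frac{\delta\,h^*(\delta)}Y\Big\}.\tag{13}$$

□

**Proof:** We write $h^*=h^*(\rho)$.

*Achievability.* Let $\tau=\frac1{6400}\max\{\sqrt{\rho h^*/M},\ \rho h^*/Y\}$, so that $H\tau\le\rho h^*/3200$. If $\tau\le\rho/M$, periodic sampling with period $\rho/M$ keeps $|e|$, and hence $|w|$, at most $\rho$. Otherwise $H\ge\rho$, and $q=32H/\rho$ satisfies (7). In both cases we obtain the dwell-time $\max\{\tau,\rho/M\}$.

*Converse.* Since $\tau_1^*$ is nonincreasing in $M$, the case $M=\infty$ follows by taking a limit. Let $M$ be finite and take $M_1=M$. If $M\tau\le32\rho$, there is nothing to prove. Otherwise,

$$H_0:=\min\{Y/4,\ M\tau/8\}\ge4\rho.$$

It suffices to bound $H_0\tau$ by an absolute constant times $\rho h^*$.

*Step 1: one channel.* After each transmission, let $D$ rise linearly from $0$ to $H_0$ in time $\tau/4$ and stay there for time $\tau/2$. Then let it fall linearly to $2\rho$ in time $\tau/4$ and remain there. Do this for $k:=\lfloor Y/(4\rho)\rfloor\ge Y/(8\rho)$ inter-event intervals, and keep $y$ constant afterward.

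No transmission can occur before age $\tau$, so each interval lowers $S$ by exactly $2\rho$. Thus $|S|\le3Y/4$ and $|\dot S|\le M/2$, and the output is in $\mathcal Y$. Each interval ends, because otherwise $w_1\to2\rho$.

Since $\dot w_1\ge D-\rho$, each interval raises $w_1$ by at least $H_0\tau/2-\rho\tau\ge H_0\tau/4$. Hence $kH_0\tau/4\le2\rho$, which gives

$$H_0\tau\le64\rho^2/Y.$$

This settles the case $h^*=\rho/Y$.

*Step 2: two channels.* In the remaining case, $n_y\ge2$ and $h^*=\max\{(\rho/Y)^2,(\rho/M)^{2/3}\}<\rho/Y$. In particular, $M\ge Y\ge10^5\rho$.

Use the same profile for $D$ after every transmission, but let it fall to $0$ instead of $2\rho$. Then $D\ge0$ and $|S|\le Y/4$. Choose

$$r=\tfrac18\min\{Y,(\rho^2M)^{1/3}\},\qquad\beta=3\rho,\qquad\kappa=32r/M.$$

We have $r\ge3\rho$ and $64r^2\le\rho M$, so (10) shows that the output is in $\mathcal Y$.

Put $\theta:=384h^*=6\rho^2/r^2$. Then $2\kappa\le\theta$ and $2\kappa r\le\rho$. By (12), $\Gamma\ge-4\rho$ always, and $\Gamma\ge3\rho$ for $a\ge\theta$. The integral of $\Gamma-3\rho$ over any initial part of an inter-event interval is therefore at least $-7\rho\theta$. The integral of $D$ over a complete interval is at least $H_0\tau/2$.

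If $H_0\tau\ge14\rho\theta$, summing over intervals gives $\int_0^T(D+\Gamma)\ge3\rho T-7\rho\theta$. This contradicts (11) for large $T$. Hence $H_0\tau<14\cdot384\,\rho h^*$. ∎

Evaluating (13) gives the table of Section I. Step 1 explains the exponent $2$: an output can force about $1/\epsilon$ transmissions and hide a pulse of area about $Y\tau$ behind each one. With two outputs and $M=\infty$, Step 2 forces about $1/\epsilon^2$ transmissions per unit time, which gives the exponent $3$.

### D. Optimal average dwell-time

A sensor that may transmit in bursts can react to these pulses. The next theorem quantifies the benefit.

**Theorem 3.** *Under Assumption 1, let $m:=\min\{n_y,2\}$ and $0<\epsilon=\delta/Y\le\epsilon_0$. Then, uniformly in $N\in\mathbb Z_{>0}$,*

$$\tau_N^*(\delta,Y,\infty)\asymp\epsilon^{\,m+1/N}\min\Big\{N,\ 1+\frac{\ln(1/\epsilon)}N\Big\}.\tag{14}$$

□

**Proof:** Put

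$$\alpha:=(Y/\rho)^{1/N},\qquad Q:=\frac{\alpha}{\min\{N,1+\ln\alpha\}}\in[1,\alpha].$$

The claimed order is $(\rho/Y)^m/Q$.

*Achievability.* Take $q=768Q$. Then

$$\ln q\ge2+\ln\alpha-\ln(1+\ln\alpha)\ge(1+\ln\alpha)/2,$$

so $q\ell\ge384\alpha$. By (4), $\phi(N)\le(64\alpha)^{-N}\le\rho/(64Y)$. Thus (7) holds with $\tau=(\rho/Y)^m/(100q)$.

*Converse, Step 1: a family of outputs.* Drive the counter $\eta$ of (5) by the transmissions of the given rule, with $\eta=N$ just before time $0$. Applying (1) from the last transmission that found the counter full shows that $\eta\ge0$. Hence $\eta\ge1$ just before each transmission.

Fix $T\ge1$ and a $1$-Lipschitz function $f:[0,N]\to[0,1]$. Use the $m$-channel output with

$$r=\beta=Y/8,\qquad\kappa=\frac{\rho}{2Y(N+T/\tau)}.$$

Let $v:=0$ if $m=1$ and $v:=r^2/(2\rho)$ if $m=2$, and let $\chi:=\min\{1,a/\kappa\}$. Starting from $R(0)=\beta$, define

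$$R=\min\{\beta,R(t_j)+va\}\ \text{ on flows},\qquad R^+=(1-\chi f(\eta))R\ \text{ at jumps},$$

$$S=(1-\chi f(\eta))R-\beta.$$

The signal $S$ is continuous, and $|S|\le\beta$. By (10), $|y|\le Y$, and $|\dot y|$ has a bound depending only on $Y,\rho,\tau,N,T$. We take this bound as $M_1$ in Lemma 3.

For $a\ge2\kappa$, we have $R-R(t_j)\le\min\{\beta,va\}\le\Gamma$, so $D+\Gamma\ge f(\eta)R$. At the other times, $D+\Gamma\ge f(\eta)R-Y$. These other times have measure at most $2\kappa(N+T/\tau)=\rho/Y$ in $[0,T]$. Therefore (11) gives

$$\int_0^Tf(\eta)R\,dt\le(4+2T)\rho.\tag{15}$$

*Step 2: $\tau\le1024(\rho/Y)^m$ for every $N$.* For $m=2$, take $f\equiv1$. By (1), the times in $[0,T]$ with $a\ge\tau/2$ have measure at least $(T-N\tau)/2$. At those times, $R\ge\min\{\beta,v\tau/2\}$. Letting $T\to\infty$ in (15) gives $\min\{\beta,v\tau/2\}\le4\rho$. Since $\beta>4\rho$, we obtain $\tau\le8\rho/v=1024(\rho/Y)^2$.

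For $m=1$, use instead a triangular wave $S$ with slopes $\pm Y/2$ on successive unit intervals, and take $M_1=Y$. By (2), $|\int_Ie|\le3\rho$ for every interval $I$ of length at most one.

The first half of each unit interval must contain a transmission. Otherwise the integrals of $e$ over its first two quarters would differ by $Y/32>6\rho$. Suppose the unit interval contains $n$ transmissions. After the first one, $e$ has constant sign, and the Cauchy–Schwarz inequality shows that its integral over the rest of the interval has magnitude at least $Y/(16n)$. Thus $n\ge Y/(48\rho)$ in every unit interval, and (1) gives $\tau\le48\rho/Y$.

*Step 3: the dependence on $N$.* Set $h:=2^{14}(\rho/Y)^m$ and $q:=h/\tau\ge16$. With $\phi$ as in (3), let

$$\psi(\eta):=q\,\phi(\eta+1)=\int_\eta^{\eta+1}\phi.$$

This function is nonincreasing, $1$-Lipschitz and at most $q^{-\lfloor\eta\rfloor}$. It satisfies $\int_{\eta-1}^\eta\psi=q\psi(\eta)$ for $\eta\ge1$. Applying (15) with $f=\psi/2$ and $T=1$ gives

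$$\int_0^1\psi(\eta)R\,dt\le12\rho.\tag{16}$$

Consider $Z:=R\exp\big(q^{-1}\int_\eta^N\psi\big)$, which satisfies $R\le Z\le2R$. A jump multiplies $Z$ by at least $(1-\psi/2)\exp\psi\ge1$. On flows,

$$\dot Z\ge v\mathbf 1_{\{R<\beta\}}-2\psi(\eta)R/h.$$

Let $\Lambda(t)$ be the time spent in $\{R<\beta\}$ during $[0,t]$. By (16), for $t\le1$,

$$2R(t)\ge Z(t)\ge\beta+v\Lambda(t)-24\rho/h.$$

If $m=1$, this gives $R\ge\beta/4$ on $[0,1]$. If $m=2$, it gives $\Lambda(1)\le16\rho/Y+3/16\le1/2$, because $R\le\beta$. In both cases $\int_0^1R\ge\beta/4$. Combining this with (4) and (16),

$$(72q\ell)^{-N}\le\psi(N)\le384\rho/Y=384\,\alpha^{-N}.$$

Hence $q\ell\ge\alpha/(72\cdot384)$. If $q\le\alpha$, then $\ell\le\min\{N,1+\ln\alpha\}$, so $q\ge Q/(72\cdot384)$. If $q>\alpha$, then $q\ge Q$. In either case, $\tau=h/q$ is at most an absolute constant times $(\rho/Y)^m/Q$. ∎

By (14), allowing bursts of two packets already gains a factor of order $\epsilon^{-1/2}$. Bursts of order $\ln(1/\epsilon)$ reach the order $\epsilon^m$, and no larger chatter bound improves on it.

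## VI. Conclusions

For the architecture of [1] with bounded outputs, under Assumption 1 and for small $\delta/Y$, we have found the order of the best dwell-time for every derivative bound. Without a derivative bound, we have found the order of the best average dwell-time for every chatter bound. In that case the sensor must use the direction of the sampling error, while a copy of the observer improves at most the constants.

The constants have not been optimized. Theorem 1 also applies when $M$ is finite and $N\ge2$, but we have not proved a matching converse there. Randomized rules are not covered by our impossibility results.
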